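\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\F}{\mathcal F}
\newcommand{\Dset}{\mathcal D}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{When Pre-Trends Bound the Bias in Difference-in-Differences with a Continuous Treatment}
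\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether pre-trends restrict post-treatment violations of parallel trends when units choose both an adoption date and a dose. Units respond optimally to a confounder of the outcome, with or without logit shocks. We leave unrestricted the dynamics of the confounder, the units' private information about its future, and the shape and time path of the common cost schedule. The discounted biases of the level contrast and of the within-cohort response index are then at most explicit multiples of the dose-specific leads of that cohort and later cohorts. The multipliers depend only on the distribution of dates and doses, so they need not be chosen by the researcher. The bounds are sharp in a class of designs that includes uniform doses. When doses are bounded away from zero, a finite multiplier exists if and only if they do not bunch at the top of their support. A binary treatment fails this condition and permits arbitrarily large bias with zero leads. When units plan in advance, the leads determine the bias itself, up to an error that vanishes with the gap between adjacent cohorts.
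\end{abstract}

\section{Introduction}\label{sec:intro}

Applied work defends difference-in-differences (DiD) by showing that treated and control units moved together before treatment. The standard objection is that units look ahead. A unit that adopts because of private news about its future has no reason to display a pre-trend, and its DiD estimate is biased nonetheless. Sensitivity analysis responds by assuming that the post-treatment violation is at most some multiple of the pre-treatment violation \citep{manski-pepper-2018,rambachan-roth-2023}. That a multiplier exists is an assumption, and its value is left to the researcher.

This paper derives the multiplier for staggered designs in which units choose a continuous dose. A time-varying confounder shifts both the untreated outcome and the return to each unit of dose. Units may learn about it in any way, from receiving no advance information to having perfect foresight. They choose when to adopt and how much, facing a common cost schedule that the researcher does not know. The model covers optimal stopping and the dynamic logit model, with arbitrary serially correlated private information in both.

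Our main result bounds the bias of both margins of the design. For the level contrast of cohort $g$, it implies
\begin{equation}\label{eq:intro}
  \Bigl|\sum_{t\ge g}\omega_t\,\mathrm{bias}_{g,t}\Bigr|
  \le
  \kappa\sum_{t\ge g}\omega_t\,\bar\ell_t
  \left\{\frac{P(G>g)}{P(G>t)}\right\}^{\kappa}.
\end{equation}
Here $G$ is the adoption date, $\omega_t$ is the units' discount weight, and $\bar\ell_t$ is the largest dose-specific lead of cohort $t$. The index $\kappa$ measures how much dose mass lies near the ends of the dose range, and it equals one for uniform doses. The multiplier does not involve costs, information, the scale of the shocks, or the persistence of the confounder. For a given never-treated share, it does not grow with the number of periods. In particular, zero leads imply zero discounted bias.

The argument uses both choices. A unit that expects the confounder to grow could adopt one period later and still collect that growth. If it adopts now, the extra cost of doing so is at most its current return, which its lead measures. Summing over dates puts a ceiling on the cost of the largest dose. The units that choose to wait put a floor under the cost schedule. Among adopters, the marginal cost of dose equals the forecast of the confounder, and this forecast is the bias. A convex schedule between a floor and a ceiling can be steep only near the ends of the dose range. If few units are there, its average slope is bounded.

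We show that the resulting bounds cannot be improved and that the restriction on bunching at the largest dose is necessary. With a binary treatment every adopter takes the largest dose, and the standard objection is correct. We also give two results for other timing rules. When units plan in advance, the bias can be computed from the level and the dose slope of the leads. When timing is arbitrary but satisfies overlap, the multiplier is one.

Our starting point is \citet{yu-2026}, who builds on \citet{cgbs-2021} and separates each cohort-time comparison into a level margin and a response margin. That paper gives each margin its own parallel-trends restriction, PT-L and PT-R, and its own leads. It draws no conclusion about either restriction from flat leads, partly for the statistical reasons in \citet{roth-2022}. We study the population question behind this caution. The answer depends on reading the leads jointly across cohorts and doses.

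The closest work studies selection into a binary treatment. \citet{ghanem-2026} characterize parallel trends for classes of selection mechanisms and benchmark the components of the bias. \citet{marx-2024} show how learning and optimal stopping can violate it. \citet{bonhomme-2025} gives examples with parallel pre-trends and substantial bias. The bounds of \citet{ban-kedagni-2022} and the pre-trend benchmarks of \citet{wang-2026} assume that some feature of selection carries over from earlier periods, and \citet{arora-chand-2026} stress that bounds proportional to the pre-trend can exclude the truth. Other work replaces parallel trends with a proxy for the confounder \citep{freyaldenhoven-2019} or with a latent-variable model of the panel \citep{ishimaru-2026,zhang-2026}. We use no auxiliary proxy and no restriction linking the confounder across dates. To our knowledge, no earlier result obtains a design-based multiplier such as \eqref{eq:intro} while allowing arbitrary foresight.

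Several of our tools are standard. Convex cost functions arise from revealed preference as in \citet{rochet-1987}. We handle unknown information by conditioning on choices, as in \citet{bergemann-morris-2016}, \citet{gualdani-sinha-2024}, and, for dynamic problems, \citet{deoliveira-lamba-2025}. Comparing adoption today with adoption tomorrow is familiar from \citet{hotz-miller-1993}. The idea that a continuous choice reveals a private state is that of \citet{olley-pakes-1996}. Our logit calculation uses the exponential-family identity behind Tweedie's formula \citep{efron-2011}.

Section~\ref{sec:setup} defines the leads and the biases. Section~\ref{sec:identification} states the selection model and the bounds, and Section~\ref{sec:why} establishes sharpness and necessity. Section~\ref{sec:timing} treats other timing rules. Section~\ref{sec:scope} discusses scope, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

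\section{Setup}\label{sec:setup}

\subsection{Panel structure and the two margins}

We observe $(Y_0,\ldots,Y_T,G,D)$ with $T\ge2$. The adoption date is $G\in\{1,\ldots,T,\infty\}$. An adopter keeps its dose $D$ permanently, and we scale doses so that $D\in(0,1]$. Units with $G=\infty$ have $D=0$. Potential outcomes are $Y_t(g,d)$. Outcomes are recorded at the start of each period, so adoption at date $g$ first affects $Y_{g+1}$. Our cohort $g$ is thus cohort $g+1$ in the dating of \citet{yu-2026}.

\begin{assumption}[Consistency, no anticipation, and support]\label{ass:design}
(i) Outcomes are integrable, $Y_t=Y_t(G,D)$, and $Y_t(g,d)=Y_t(\infty,0)$ for $t\le g$. (ii) Every value of $G$ has positive probability, and $1$ belongs to the support of $D\mid G=g$ for every $g\le T$.
\end{assumption}

Let $U_t=Y_t(\infty,0)-Y_0$ be the untreated change and $\tau_t=Y_t-Y_t(\infty,0)$ the realized effect. Treatment effects may be heterogeneous and dynamic. Write $\mu_g=\E[D\mid G=g]$ and $V_g=\Var(D\mid G=g)$. For $t\ge g$, the level margin and the level contrast are
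\[
  \tau_{L,g,t}=\E[\tau_t\mid G=g],
  \qquad
  \delta_{L,g,t}=\E[Y_t-Y_0\mid G=g]-\E[Y_t-Y_0\mid G>t].
\]
When $V_g>0$, the response index and the value it would take under PT-R are
\[
  \theta_{R,g,t}=\frac{\Cov(D,Y_t-Y_0\mid G=g)}{V_g},
  \qquad
  \theta^{\tau}_{R,g,t}=\frac{\Cov(D,\tau_t\mid G=g)}{V_g}.
\]
We use period $0$ as a common base. Any other base period changes the contrast and the index by an observed amount.

\subsection{Leads and biases}

The violation of parallel trends for group $(g,d)$ at date $t$ is
\[
  \Delta_t(g,d)=\E[U_t\mid G=g,D=d]-\E[U_t\mid G>t].
\]
It is identified for $t\le g$. The \emph{lead} of cohort $t$ is the violation accumulated by its last untreated date:
\[
  \ell_t(d)=\Delta_t(t,d),
  \qquad
  \bar\ell_t=\esssup_d|\ell_t(d)|.
\]
Essential suprema and almost-everywhere statements in $d$ refer to the cohort's dose distribution. The mean of $\ell_t(D)$ is a level lead, and its OLS slope on dose is a response lead. If $\ell_t$ is linear, these two numbers determine it.

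For positive weights $\omega_1,\ldots,\omega_T$, specified below, define the discounted violation
\[
  m_g(d)=\sum_{t=g}^T\omega_t\Delta_t(g,d).
\]
The discounted biases of the two comparisons are
\begin{align}
  B_{L,g}&=\sum_{t=g}^T\omega_t(\delta_{L,g,t}-\tau_{L,g,t})
  =\E[m_g(D)\mid G=g],\label{eq:BL}\\
  B_{R,g}&=\sum_{t=g}^T\omega_t(\theta_{R,g,t}-\theta^\tau_{R,g,t})
  =\frac{\Cov\{D,m_g(D)\mid G=g\}}{V_g}.\label{eq:BR}
\end{align}
Because the contrasts are observed, bounds on $B_{L,g}$ are bounds on the discounted treatment effect $\sum_{t>g}\omega_t\tau_{L,g,t}$. The term $B_{R,g}$ is the error due to a failure of PT-R. A derivative interpretation of $\theta^\tau_{R,g,t}$ requires the further conditions in \citet{yu-2026}. Statements about $B_{R,g}$ presuppose $V_g>0$.

\section{Identification}\label{sec:identification}

\subsection{Assumptions}

\begin{assumption}[Confounder]\label{ass:confounder}
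There are a bounded process $\eta=(\eta_1,\ldots,\eta_T)$ and constants $\gamma,c_1,\ldots,c_T$ such that
\[
  \E[U_t\mid G,D]=c_t+\gamma\,\E[\eta_t\mid G,D],
  \qquad t=1,\ldots,T.
\]
\end{assumption}

The confounder may be the untreated change itself, its negative, or a latent variable that the outcome measures with noise. The researcher knows neither $\gamma$ nor the bound on $\eta$.

Adopting at date $t$ with a dose $u$ from a menu $\Dset_t\subseteq(0,1]$ pays
\[
  uS_t-C_t(u),
  \qquad
  S_t=\sum_{s=t}^T\omega_s\eta_s,
\]
and never adopting pays zero. The cost $C_t$ is any measurable function that is bounded below. It includes fixed costs, subsidies, and all benefits common to units. A unit's information is an arbitrary filtration $\F_1\subseteq\cdots\subseteq\F_T$. Let $J_t$ be the value of entering date $t$ untreated, with $J_{T+1}=0$. The unit's forecast and its value of waiting are
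\[
  X_t=\E[S_t\mid\F_t],
  \qquad
  H_t=\E[J_{t+1}\mid\F_t].
\]

\begin{assumption}[Optimal adoption]\label{ass:choice}
One of the following holds.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Optimal stopping.} The value is $J_t=\max\{H_t,\sup_{u\in\Dset_t}[uX_t-C_t(u)]\}$. The variables $\ind\{G=t\}$ and $D\ind\{G=t\}$ are $\F_t$-measurable. On $\{G=t\}$ we have $D\in\Dset_t$ and $DX_t-C_t(D)=J_t$, and on $\{G>t\}$ we have $H_t=J_t$.
\item \emph{Dynamic logit.} For some scales $\sigma_1\ge\cdots\ge\sigma_T>0$ and finite measures $\nu_t$ on $\Dset_t$,
\[
  J_t=\sigma_t\log\Bigl[e^{H_t/\sigma_t}+\int e^{\{uX_t-C_t(u)\}/\sigma_t}\,\nu_t(\mathrm du)\Bigr].
\]
Given $\F_T$, $\eta$, and $G\ge t$, the unit waits with probability $e^{(H_t-J_t)/\sigma_t}$ and adopts dose $u$ with $\nu_t$-density $e^{\{uX_t-C_t(u)-J_t\}/\sigma_t}$.
\end{enumerate}
\end{assumption}

Part (b) is the model of \citet{rust-1987} with the continuous logit of \citet{benakiva-1985} for the dose. The scales decline when shocks have a constant current-value scale and payoffs are discounted.

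The payoff describes a jurisdiction that sets a tax rate on a base, a firm that builds capacity in a market, or an agency that directs aid toward need. It is a staggered, continuous-dose version of selection on expected untreated outcomes, as in \citet{ashenfelter-card-1985} and Example~2.1 of \citet{ghanem-2026}. As in that example, the index $S_t$ begins with the last untreated outcome.

Assumptions~\ref{ass:confounder} and~\ref{ass:choice} are weaker than PT-L and PT-R in all periods. Indeed, if $\E[U_t\mid G,D]$ is constant, they hold with $\eta=0$, $C_t=0$, and $\F_t=\sigma(G,D)$. Their content is that any departure from parallel trends comes from a confounder to which both choices respond optimally, at costs that are common up to logit shocks.

\subsection{Bounds for the two margins}

Let $p_t=P(G>t)$ be the not-yet-treated share and $h_t=P(G=t\mid G\ge t)$ the adoption hazard. For $t<T$, define the bunching indices
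\begin{equation}\label{eq:kappa}
  \kappa_t^+=\sup_{0<\varepsilon\le1}\frac{P(D\ge1-\varepsilon\mid G=t)}{\varepsilon},
  \qquad
  \kappa_t^-=\sup_{0<\varepsilon\le1}\frac{P(D\le\varepsilon\mid G=t)}{\varepsilon},
\end{equation}
and set $\kappa_T^+=\kappa_T^-=1$. Both indices are at least one. A bounded dose density makes them finite, and atoms at interior doses are allowed. The index $\kappa_t^-$ is finite whenever doses are bounded away from zero.

Let $A_t=\sum_{s=t}^T\omega_s\bar\ell_s$. Starting from $(x_T,y_T)=(0,A_T)$, define
\begin{equation}\label{eq:recursion}
  x_{t-1}=x_t+h_t\kappa_t^+y_t,
  \qquad
  y_{t-1}=y_t+h_t\kappa_t^-x_t+\omega_{t-1}\bar\ell_{t-1}.
\end{equation}
Given the weights, these numbers depend only on the leads and the distribution of $(G,D)$.

\begin{theorem}[Pre-trends bound the bias]\label{thm:main}
Suppose Assumptions~\ref{ass:design}--\ref{ass:choice} hold and $\kappa=\max_t\max\{\kappa_t^+,\kappa_t^-\}$ is finite. Fix $g\le T$.
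\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\gamma\ge0$, then
\begin{gather}
  A_g-y_g-(\kappa_g^--1)x_g\ \le\ B_{L,g}\ \le\ A_g+x_g+(\kappa_g^+-1)y_g,\label{eq:level-bound}\\
  0\ \le\ V_gB_{R,g}\ \le\ (1-\mu_g)\kappa_g^+y_g+\mu_g\kappa_g^-x_g.\label{eq:response-bound}
\end{gather}
If $\gamma\le0$, the same bounds hold for $-B_{L,g}$ and $-B_{R,g}$.
\item For either sign of $\gamma$,
\begin{equation}\label{eq:simple-bound}
  \max\{|B_{L,g}|,\ V_g|B_{R,g}|\}
  \le
  \kappa\sum_{t=g}^T\omega_t\bar\ell_t\left(\frac{p_g}{p_t}\right)^{\kappa}.
\end{equation}
In particular, both biases are zero if cohorts $g,\ldots,T$ have zero leads.
\end{enumerate}
\end{theorem}

Dividing \eqref{eq:simple-bound} by $\sum_{t\ge g}\omega_t$ shows that the weighted average level bias is at most $\kappa p_T^{-\kappa}$ times the largest lead. This has the form of a relative-magnitude restriction. It differs from that of \citet{rambachan-roth-2023} in two ways. It bounds a discounted average of violations, and it uses the cumulative leads of later cohorts as well as those of cohort $g$.

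The multipliers can be small. With uniform doses, \eqref{eq:recursion} gives
\[
  y_g\pm x_g=\sum_{t=g}^T\omega_t\bar\ell_t\prod_{s=g+1}^t(1\pm h_s).
\]
If $\gamma\ge0$ and at least half of the units are never treated, \eqref{eq:level-bound} then implies
\[
  -\tfrac14A_g\le B_{L,g}\le\tfrac74A_g
\]
for any number of periods. For the Beta dose distribution simulated by \citet{yu-2026}, $\kappa$ is below $1.3$.

\subsection{The revealed cost schedule}

Both parts of Assumption~\ref{ass:choice} lead to the same convex structure. Given functions $\Phi_1,\ldots,\Phi_T$ on $[0,1]$, define the affine functions of $u$
\begin{equation}\label{eq:lines}
  \Gamma_t(u\mid d)=\Phi_t(d)+(u-d)m_t(d),
  \qquad
  L_t(u)=\E[\Gamma_G(u\mid D)\mid G>t],
\end{equation}
with $\Gamma_\infty=0$. Then $L_T=0$ and
\begin{equation}\label{eq:L-recursion}
  L_{t-1}(u)=(1-h_t)L_t(u)+h_t\,\E[\Gamma_t(u\mid D)\mid G=t].
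\end{equation}

\begin{lemma}[Revealed cost]\label{lem:cost}
Suppose Assumptions~\ref{ass:design}--\ref{ass:choice} hold with $\gamma>0$. There are Lipschitz convex functions $\Phi_1,\ldots,\Phi_T$ on $[0,1]$ such that, for every $t$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $m_t(d)$ is a subgradient of $\Phi_t$ at almost every $d$;
\item $\Phi_t\ge L_t$;
\item $\Phi_t(0)\le0$ and $\Phi_t(1)\le A_t$.
\end{enumerate}
\end{lemma}

Under optimal stopping, $\Phi_t$ agrees with the cost at chosen doses, once cost is measured in outcome units and net of a common trend. Part (i) says that the discounted violation is a marginal cost. Part (ii) is the floor supplied by units that wait, and part (iii) is the ceiling supplied by the leads. Under logit choice, individual units violate these revealed-preference inequalities. The proof recovers them by taking $\Phi_t-L_t$ to be a scaled Kullback--Leibler divergence between units that wait and units that adopt.

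\section{Why the dose matters}\label{sec:why}

This section shows that Theorem~\ref{thm:main} is sharp and that its condition on the largest dose is necessary. Say that an observed distribution has \emph{constant leads} if $\Delta_t(g,d)=0$ for $t<g$, $\ell_t(d)=\bar\ell_t\ge0$ for all $t$, and $\bar\ell_T=0$. Each cohort then tracks its controls exactly until its last untreated date. A model is \emph{compatible} if it reproduces the observed distribution and satisfies Assumptions~\ref{ass:design}--\ref{ass:choice} with $\gamma\ge0$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix the weights, a cohort $g<T$, and an observed distribution that has constant leads and satisfies Assumption~\ref{ass:design}(ii).
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose the suprema in \eqref{eq:kappa} are finite and equal the limits as $\varepsilon\downarrow0$. Over compatible models, the closure of the set of values of $B_{L,g}$ is the interval in \eqref{eq:level-bound}. The closure of the set of values of $V_gB_{R,g}$ is the interval in \eqref{eq:response-bound}.
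\item For any dose distributions, if $A_g>0$, the supremum of $B_{L,g}$ over compatible models is at least $\kappa_g^+A_g$.
\item If $P(D=1\mid G=g)>0$, this supremum is infinite, even when every lead is zero.
\end{enumerate}
\end{theorem}

Uniform doses satisfy the condition in part (i). So does a density that equals $\kappa^-\ge1$ on a short interval at zero, equals $\kappa^+\ge1$ on a short interval at one, and is constant in between. When $\bar\ell_T=0$, therefore, no tighter bounds on $B_{L,g}$ can be based on the hazards, the bunching indices, and $\bar\ell_1,\ldots,\bar\ell_T$.

\begin{corollary}[When a multiplier exists]\label{cor:iff}
Fix the weights and a distribution of $(G,D)$ that satisfies Assumption~\ref{ass:design}(ii), with positive doses bounded away from zero. There is a finite $M$ such that
\[
  \max_g|B_{L,g}|\le M\max_t\bar\ell_t
\]
in every model with this design that satisfies Assumptions~\ref{ass:design}--\ref{ass:choice} if and only if $\kappa_t^+<\infty$ for every $t<T$.
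\end{corollary}

A unit at the largest dose cannot respond to better news by taking more, so its choice places no upper limit on its forecast. Binary treatments, and all treatments with finitely many doses, put positive mass there. The same selection model thus leaves the bias unbounded for a binary treatment and bounds it for a dose with a bounded density.

\section{Other timing rules}\label{sec:timing}

\subsection{Plans made in advance}

When news arrives over time, a late adopter may not have known enough to adopt earlier. When all news arrives at the outset, it could have adopted earlier and chose not to. This gives a second inequality for each change in cost. For $t<T$, let
\[
  \tilde\ell_t(d)=\tfrac12\{\ell_t(d)+\Delta_t(t+1,d)\},
  \qquad
  e_t=\esssup_d|\ell_t(d)-\Delta_t(t+1,d)|.
\]
Both are identified. The number $e_t$ is the largest gap between the date-$t$ untreated changes of two adjacent cohorts at a common dose. Define
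\begin{equation}\label{eq:mstar}
  m_g^*(d)=\sum_{t=g}^{T-1}\omega_t\bigl\{\tilde\ell_t(d)+d\,\tilde\ell_t'(d)\bigr\}+\omega_T\ell_T(d).
\end{equation}

\begin{theorem}[Bias correction from the leads]\label{thm:plans}
Suppose Assumptions~\ref{ass:design}, \ref{ass:confounder}, and~\ref{ass:choice}(a) hold with $\F_1=\cdots=\F_T$. Suppose every cohort has a dose density $f_g$ that is positive almost everywhere on a common interval $[a,1]$ and zero elsewhere, and that each $\tilde\ell_t$ is absolutely continuous on $[a,1]$. Then, for every $g\le T$ and every function $w$ that vanishes outside $[a,1]$ and has finite total variation $\TV(w)$ on $\mathbb R$,
\[
  \left|\int_a^1w(u)\{m_g(u)-m_g^*(u)\}\dd u\right|
  \le
  \frac{\TV(w)}2\sum_{t=g}^{T-1}\omega_te_t.
\]
\end{theorem}

If $f_g$ has bounded variation, the choices $w(u)=f_g(u)$ and $w(u)=(u-\mu_g)f_g(u)/V_g$ give corrections for $B_{L,g}$ and $B_{R,g}$. Neither requires the sign of $\gamma$. Each term of \eqref{eq:mstar} before the last is a lead plus dose times the slope of that lead. Response leads therefore enter the correction of the level contrast.

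The error vanishes as adjacent cohorts become similar, while the bias need not. For example, let $\omega_t=1/T$, $F_g=\sum_{t\ge g}t/T^2$, and $C_g(u)=(uF_g)^2/2$. For any design, let $U_t=\eta_t=DF_G\,t/T$, with $F_\infty=0$, and let units know their paths. Each unit's plan maximizes $uF_gDF_G-(uF_g)^2/2$ over $(g,u)$ and is therefore optimal. Units follow different linear trends, yet $e_t\le1/T$.

\subsection{Arbitrary timing with overlap}

Optimal timing can be dropped if every type of unit has some chance of adopting at every date. This allows persistent unobserved fixed costs, administrative delays, and timing shocks of any distribution with full support.

\begin{proposition}[Overlap in timing]\label{prop:overlap}
Suppose Assumptions~\ref{ass:design} and~\ref{ass:confounder} hold and no cohort's dose distribution has an atom. Suppose that, for every $t\le T$, $P(G=t\mid\F_T,\eta)$ is positive and $\F_t$-measurable. Suppose also that on $\{G=t\}$ the dose equals an $\F_t$-measurable maximizer of $uX_t-C_t(u)$ over $\Dset_t$. Then $|m_g(d)|\le A_g$ for almost every $d$, and hence $|B_{L,g}|\le A_g$.
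\end{proposition}

Under overlap, some units that resemble cohort $g$ adopt later and reveal their paths through their leads. Theorem~\ref{thm:main} needs no such units. Under optimal stopping, every unit that receives good news may leave the control group at once.

\section{Scope}\label{sec:scope}

\begin{remark}[Chosen doses and covariates]
The dose must be chosen. The results do not apply to a predetermined exposure such as the geological score in \citet{yu-2026}. Costs may depend on baseline covariates if the results are applied within strata. If payoffs depend on the level of the outcome instead of its change, one should stratify on $Y_0$ or omit $Y_0$ from the definitions in Section~\ref{sec:setup}. The proofs are the same.
\end{remark}

\begin{remark}[Immediate effects]
If adoption at $t$ already affects $Y_t$, the inequalities still hold, but $\ell_t$ is no longer observed. It equals the observed $\Delta_{t-1}(t,d)$ plus one increment of the violation. A sensitivity restriction is then needed for that single increment in each cohort, and Theorem~\ref{thm:main} controls the rest of the horizon.
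\end{remark}

\begin{remark}[Weights and horizon]
The weights $\omega_t$ are those that units use. If they are known only to lie in a set, the theorem gives an interval for each candidate, and the interval for the true weights is valid. The date $T$ is the units' horizon. If the sample ends earlier, the later leads, contrasts, and design quantities must be bounded by assumption. With uniform bounds on these, their contribution is proportional to the discount weight that falls outside the sample. We do not bound each event-time effect separately.
\end{remark}

\begin{remark}[Nonlinear exposure]
Suppose the payoff is $\phi(u)S_t-C_t(u)$, where $\phi$ is unknown and concave with $\phi(0)\ge0$, $\phi(1)=1$, and $\phi'(1)\ge b>0$. Then $u\le\phi(u)\le1-b(1-u)$. Relabeling the dose as $\phi(D)$ shows that the level bounds hold with $\kappa_t^+/b$ in place of $\kappa_t^+$.
\end{remark}

\begin{remark}[Sampling uncertainty]
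Our results concern population quantities. Bound \eqref{eq:simple-bound} increases in $\bar\ell_t$, $\kappa$, and $p_g/p_t$, so simultaneous upper confidence limits for these inputs give a confidence limit for the bias. Because $\bar\ell_t$ and $\kappa$ are suprema, such limits require smoothness or shape restrictions, which we do not develop here.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

When units choose a date and a dose in response to a confounder, their choices limit how much they can know about its future. The choice of date ties costs to observed leads, and the choice of dose ties the unobserved bias to marginal cost. Together they bound the bias of both margins by a multiple of the pre-trends that can be computed from the design. The bound fails when doses bunch at the top, which is always the case for a binary treatment. Researchers who rely on it should report leads by dose for every cohort, along with the share of each cohort near the largest dose.

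\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs}\label{app:proofs}

\subsection{Normalization}

If $\gamma=0$, every $\Delta_t$ vanishes and the bounds are trivial. If $\gamma<0$, replace $Y$ by $-Y$. For $\gamma>0$, multiply $\eta$, $C_t$, and $\sigma_t$ by $\gamma$. Then subtract the constant $\E[\eta_t\mid G>t]$ from each $\eta_t$ and absorb the resulting linear terms in the costs. These operations leave choices unchanged. We may therefore assume
\begin{equation}\label{eq:normalization}
  \E[\eta_t\mid G>t]=0,
  \qquad
  \Delta_t(G,D)=\E[\eta_t\mid G,D],
\end{equation}
so that $m_g(d)=\E[S_g\mid G=g,D=d]$. Set $S_\infty=m_\infty=0$. Since
\[
  \E[(S_t-S_G)\ind\{G>t\}]=\sum_{s=t}^T\omega_s\E[\eta_s\ind\{G>s\}]=0,
\]
the slope of the affine function $L_t$ in \eqref{eq:lines} is
\begin{equation}\label{eq:slope}
  L_t'=\E[m_G(D)\mid G>t]=\E[S_t\mid G>t].
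\end{equation}

\subsection{The revealed cost schedule}

\begin{proof}[Proof of Lemma~\ref{lem:cost} under Assumption~\ref{ass:choice}(a)]
Let $I_t(x)=\sup_{u\in\Dset_t}\{ux-C_t(u)\}$, a finite convex function. We have $J_t\ge I_t(X_t)$ and $J_t\ge H_t\ge0$. For $t<T$, Jensen's inequality gives $H_t\ge I_{t+1}(\E[S_{t+1}\mid\F_t])$.

The choice at date $t$ is $\F_t$-measurable, so the mean payoff of group $(t,d)$ is
\[
  v_t(d)=\E[J_t\mid G=t,D=d]=d\,m_t(d)-C_t(d).
\]
Condition the preceding inequalities on $(G,D)=(t,d)$ and apply Jensen's inequality again. There is a set $N_t\subseteq\Dset_t$ of probability one in cohort $t$ such that, for every $d\in N_t$, we have $v_t(d)\ge0$ and
\begin{align}
  u\,m_t(d)-v_t(d)&\le C_t(u)
  &&\text{for all }u\in\Dset_t,\label{eq:dose-dev}\\
  u\,m_t(d)-v_t(d)&\le C_{t+1}(u)+u\,\omega_t\ell_t(d)
  &&\text{for all }u\in\Dset_{t+1},\text{ if }t<T.\label{eq:delay-dev}
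\end{align}
We choose $N_t$ so that $m_t$ is bounded and $|\ell_t|\le\bar\ell_t$ on it.

Next consider the units that wait. Since $J_{t+1}=H_{t+1}$ on $\{G>t+1\}$, backward induction gives $\E[H_t\mid G>t]=\E[v_G(D)\mid G>t]$, where $v_\infty=0$. On $\{G>t\}$ we have $H_t\ge uX_t-C_t(u)$. Using the second equality in \eqref{eq:slope},
\begin{equation}\label{eq:wait-dev}
  \widetilde L_t(u):=\E[u\,m_G(D)-v_G(D)\mid G>t]\le C_t(u)
  \qquad\text{for all }u\in\Dset_t.
\end{equation}

For $u\in[0,1]$, define
\[
  \Phi_t(u)=\max\Bigl\{\widetilde L_t(u),\ \sup_{d\in N_t}[u\,m_t(d)-v_t(d)]\Bigr\}.
\]
This function is convex and Lipschitz. By \eqref{eq:dose-dev} and \eqref{eq:wait-dev}, $\Phi_t\le C_t$ on $\Dset_t$. For $d\in N_t$, the line $u\,m_t(d)-v_t(d)$ takes the value $C_t(d)$ at $u=d$. Hence $\Phi_t=C_t$ on $N_t$, and this line equals $\Gamma_t(\cdot\mid d)$ and supports $\Phi_t$ at $d$. It follows that $\widetilde L_t=L_t$, which proves (i) and (ii). All the lines have nonpositive intercepts, so $\Phi_t(0)\le0$.

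We prove $\Phi_t(1)\le A_t$ by backward induction. At $t=T$ we have $L_T=0$ and $m_T(d)-v_T(d)\le\omega_T\bar\ell_T=A_T$. Suppose $\Phi_s(1)\le A_s$ for all $s>t$. Convexity and $\Phi_{t+1}(0)\le0$ give $\Phi_{t+1}(u)\le uA_{t+1}$. For $d\in N_t$ and $u\in N_{t+1}$, \eqref{eq:delay-dev} then gives $\Gamma_t(u\mid d)\le uA_t$. By Assumption~\ref{ass:design}(ii), $1$ is in the closure of $N_{t+1}$, so $\Gamma_t(1\mid d)\le A_t$. Finally, $L_t(1)$ is an average of zero and of numbers $\Gamma_s(1\mid d)\le A_s\le A_t$. Thus $\Phi_t(1)\le A_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost} under Assumption~\ref{ass:choice}(b)]
All measures in this proof are defined on the $\sigma$-field generated by $\F_T$ and $\eta$. The variables $X_t$, $H_t$, and $J_t$ are bounded. Let $Q_t=P(\,\cdot\mid G>t)$, with $Q_0=P$. By Bayes' rule, $\mathrm dQ_t/\mathrm dQ_{t-1}\propto e^{(H_t-J_t)/\sigma_t}$. For $u\in[0,1]$, define the probability measure $P_{t,u}$ by either of the equivalent conditions
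\begin{equation}\label{eq:tilts}
  \frac{\mathrm dP_{t,u}}{\mathrm dQ_t}\propto e^{(uX_t-H_t)/\sigma_t},
  \qquad
  \frac{\mathrm dP_{t,u}}{\mathrm dQ_{t-1}}\propto e^{(uX_t-J_t)/\sigma_t}.
\end{equation}
Then $P_{t,d}$ is the conditional distribution given $(G,D)=(t,d)$. Both $Q_t$ and $P_{t,u}$ have positive $\F_t$-measurable densities with respect to $P$, so all three measures have the same conditional expectations given $\F_t$. We may thus use the versions
\[
  m_t(u)=\E_{P_{t,u}}[X_t],
  \qquad
  \ell_t(u)=\E_{P_{t,u}}[\eta_t].
\]
These are continuous on $[0,1]$. Since $1$ is in the support of the cohort's doses, $\ell_t(1)\le\bar\ell_t$.

\emph{Step 1: construction.} For bounded $Z$ and $\sigma>0$, let
\[
  K_t^\sigma(Z)=\sigma\log\E_{Q_t}[e^{Z/\sigma}]-\E_{Q_t}[Z].
\]
Define
\[
  R_t(u)=K_t^{\sigma_t}(uX_t-H_t)=\sigma_t\KL(Q_t\,\|\,P_{t,u}).
\]
The function $R_t$ is nonnegative, smooth, and convex, with $R_t'(u)=m_t(u)-\E[S_t\mid G>t]$. Working backward from $T$, set $\Phi_t=L_t+R_t$. This is well defined because $L_t$ involves only $\Phi_s$ with $s>t$. By \eqref{eq:slope}, $\Phi_t'=m_t$, which proves (i) and (ii). Taking the $P_{t,d}$-expectation of the log likelihood ratio implied by \eqref{eq:tilts} also gives
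\begin{equation}\label{eq:bregman}
  \sigma_t\KL(P_{t,d}\,\|\,P_{t,u})=\Phi_t(u)-\Gamma_t(u\mid d).
\end{equation}

\emph{Step 2: removing the current period.} Fix $u$. Let $Z=uX_{t+1}-J_{t+1}$ for $t<T$ and $Z=0$ for $t=T$, and let $\bar Z=\E[Z\mid\F_t]$. Then
\[
  uX_t-H_t=u\,\omega_t\E[\eta_t\mid\F_t]+\bar Z.
\]
By Jensen's inequality,
\[
  \sigma_t\log\frac{\E_{Q_t}[e^{\bar Z/\sigma_t}]}{\E_{Q_t}[e^{(uX_t-H_t)/\sigma_t}]}
  =\sigma_t\log\E_{P_{t,u}}\bigl[e^{-u\omega_t\E[\eta_t\mid\F_t]/\sigma_t}\bigr]
  \ge-u\,\omega_t\ell_t(u).
\]
Since $\E_{Q_t}[\eta_t]=0$ by \eqref{eq:normalization}, it follows that
\begin{equation}\label{eq:remove}
  R_t(u)\le u\,\omega_t\ell_t(u)+K_t^{\sigma_t}(\bar Z).
\end{equation}
At $t=T$ this reads $\Phi_T(u)\le u\,\omega_T\ell_T(u)$.

\emph{Step 3: passing to the next cohort.} Let $t<T$. Conditional Jensen's inequality gives $K_t^{\sigma_t}(\bar Z)\le K_t^{\sigma_t}(Z)$. The map $\sigma\mapsto K_t^\sigma(Z)$ is nonincreasing and $\sigma_{t+1}\le\sigma_t$. By the second form in \eqref{eq:tilts},
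\[
  K_t^{\sigma_t}(\bar Z)\le K_t^{\sigma_{t+1}}(Z)=\sigma_{t+1}\KL(Q_t\,\|\,P_{t+1,u}).
\]
The measure $Q_t$ is the mixture $(1-h_{t+1})Q_{t+1}+h_{t+1}\E[P_{t+1,D}\mid G=t+1]$. Convexity of $\KL$ in its first argument, \eqref{eq:bregman}, and \eqref{eq:L-recursion} give
\begin{align*}
  \sigma_{t+1}\KL(Q_t\,\|\,P_{t+1,u})
  &\le(1-h_{t+1})\{\Phi_{t+1}(u)-L_{t+1}(u)\}\\
  &\quad+h_{t+1}\E[\Phi_{t+1}(u)-\Gamma_{t+1}(u\mid D)\mid G=t+1]\\
  &=\Phi_{t+1}(u)-L_t(u).
\end{align*}
Combining this with \eqref{eq:remove} yields $\Phi_t(u)\le\Phi_{t+1}(u)+u\,\omega_t\ell_t(u)$. Iterating at $u=0$ and $u=1$ proves (iii).
\end{proof}

\subsection{The bounds}

Write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.

\begin{lemma}[Average slope of a convex function]\label{lem:slope}
Let $D\in[0,1]$ have finite indices $\kappa^+$ and $\kappa^-$ as in \eqref{eq:kappa}. Let $R\ge0$ be Lipschitz and convex on $[0,1]$, and let $r(D)$ be a subgradient of $R$ at $D$ almost surely. Then
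\[
  \E[r(D)_+]\le\kappa^+R(1),
  \qquad
  \E[r(D)_-]\le\kappa^-R(0).
\]
\end{lemma}

\begin{proof}
For $z>0$, let $k\le1$ be the infimum of the points at which $R$ has a subgradient larger than $z$. Then $P\{r(D)>z\}\le P(D\ge k)\le\kappa^+(1-k)$. This includes the case $k=1$, because $\kappa^+<\infty$ excludes an atom at one. By convexity, $R'>z$ almost everywhere on $(k,1)$, so $1-k$ is at most the Lebesgue measure of $\{R'>z\}$. Integrating over $z$ gives
\[
  \E[r(D)_+]\le\kappa^+\int_0^1R'(u)_+\dd u=\kappa^+\{R(1)-\min R\}\le\kappa^+R(1).
\]
The second inequality follows by reflecting $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Phi_t$ from Lemma~\ref{lem:cost}, write $\E_t=\E[\,\cdot\mid G=t]$, and define
\begin{equation}\label{eq:state}
  R_t=\Phi_t-L_t,
  \quad
  r_t=m_t-L_t',
  \quad
  \xi_t=-L_t(0),
  \quad
  \zeta_t=A_t-L_t(1).
\end{equation}
Then $R_t$ is nonnegative and convex with subgradient $r_t$, and $R_t(0)\le\xi_t$ and $R_t(1)\le\zeta_t$. For $t<T$, Lemma~\ref{lem:slope} gives
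\begin{equation}\label{eq:slopes}
  \E_t[r_t(D)_+]\le\kappa_t^+\zeta_t,
  \qquad
  \E_t[r_t(D)_-]\le\kappa_t^-\xi_t.
\end{equation}
At $t=T$ we have $(\xi_T,\zeta_T)=(0,A_T)$ and $r_T=\omega_T\ell_T\le A_T$. Also $r_T\ge0$, because $D\,r_T(D)\ge R_T(D)-R_T(0)\ge0$. Hence \eqref{eq:slopes} holds at $T$ with $\kappa_T^\pm=1$.

Equation~\eqref{eq:L-recursion} can be written as $L_{t-1}(u)=L_t(u)+h_t\E_t[R_t(D)+(u-D)r_t(D)]$. Evaluating at $u=0$ and $u=1$ gives
\begin{equation}\label{eq:exact-recursion}
\begin{aligned}
  \xi_{t-1}&=\xi_t+h_t\E_t[D\,r_t(D)-R_t(D)],\\
  \zeta_{t-1}&=\zeta_t+h_t\E_t[(D-1)r_t(D)-R_t(D)]+\omega_{t-1}\bar\ell_{t-1}.
\end{aligned}
\end{equation}
The first expectation is at most $\E_t[r_t(D)_+]$, and the second is at most $\E_t[r_t(D)_-]$. By \eqref{eq:slopes}, \eqref{eq:recursion}, and backward induction, $0\le\xi_t\le x_t$ and $0\le\zeta_t\le y_t$.

Since $L_g'=A_g+\xi_g-\zeta_g$, equations \eqref{eq:BL} and \eqref{eq:BR} become
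\begin{equation}\label{eq:bias-state}
  B_{L,g}=A_g+\xi_g-\zeta_g+\E_g[r_g(D)],
  \qquad
  V_gB_{R,g}=\E_g[(D-\mu_g)r_g(D)].
\end{equation}
By \eqref{eq:slopes}, $B_{L,g}$ lies between $A_g-\zeta_g-(\kappa_g^--1)\xi_g$ and $A_g+\xi_g+(\kappa_g^+-1)\zeta_g$. Because $\kappa_g^\pm\ge1$, this proves \eqref{eq:level-bound}. The covariance in \eqref{eq:bias-state} is nonnegative because subgradients are nondecreasing. It is at most $(1-\mu_g)\E_g[r_g(D)_+]+\mu_g\E_g[r_g(D)_-]$, which proves \eqref{eq:response-bound}.

For part (ii), let $z_t=\max\{A_t+x_t,y_t\}$. Every endpoint in part (i) is at most $\kappa z_g$ in absolute value. By \eqref{eq:recursion}, $z_T=\omega_T\bar\ell_T$ and $z_{t-1}\le(1+\kappa h_t)z_t+\omega_{t-1}\bar\ell_{t-1}$. Therefore
\[
  z_g\le\sum_{t=g}^T\omega_t\bar\ell_t\prod_{s=g+1}^t(1+\kappa h_s).
\]
Finally, $1+\kappa h_s\le(1-h_s)^{-\kappa}$ and $\prod_{s=g+1}^t(1-h_s)=p_t/p_g$.
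\end{proof}

\subsection{Sharpness and necessity}

\begin{lemma}[Construction of compatible models]\label{lem:construct}
Fix an observed distribution as in Theorem~\ref{thm:sharp}. Let $\Phi_1,\ldots,\Phi_T$ be Lipschitz convex functions on $[0,1]$ with bounded measurable subgradients $m_1,\ldots,m_T$, where $\Phi_T=m_T=0$. Define $L_t$ by \eqref{eq:lines}. Suppose that, for $t<T$ and $u\in[0,1]$,
\begin{equation}\label{eq:feasible}
  \Phi_t(0)\le0,
  \qquad
  L_t(u)\le\Phi_t(u)\le\Phi_{t+1}(u)+u\,\omega_t\bar\ell_t.
\end{equation}
Then there is a compatible model whose discounted violations are $m_1,\ldots,m_T$.
\end{lemma}

\begin{proof}
If $G\in\{T,\infty\}$, set $\eta=0$. If $G=g<T$, set
\[
  \eta_t=0\ \ (t<g),
  \qquad
  \eta_t=\bar\ell_t\ \ (g\le t<T),
  \qquad
  \eta_T=\frac{m_g(D)-A_g}{\omega_T}.
\]
Since $A_T=0$, on $\{G=g\}$ we have $S_s=m_g(D)$ for $s\le g$ and $S_s=m_g(D)-(A_g-A_s)$ for $s\ge g$.

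Let $c_t=\E[Y_t-Y_0\mid G>t]$. Set $Y_t(\infty,0)=Y_t$ for $t\le G$ and $Y_t(\infty,0)=Y_0+c_t+\eta_t$ for $t>G$, and let treatment effects account for the observed outcomes. Constant leads give $\E[U_t\mid G,D]=c_t+\eta_t$ for adopters. The same equality for never-treated units follows by averaging over $\{G>t\}$. Thus Assumptions~\ref{ass:design} and~\ref{ass:confounder} hold with $\gamma=1$, and the discounted violations are the given $m_g$.

Let $\Dset_t=(0,1]$ and $C_t=\Phi_t$. Let $\F_t$ reveal $(G,D)$ if $G\le t$, and reveal only that $G>t$ otherwise. We verify Assumption~\ref{ass:choice}(a).

A unit with $G=g$ knows its whole path at date $g$. By \eqref{eq:feasible} and the subgradient inequality, adopting dose $u$ at any date $s\ge g$ pays
\[
  u\,m_g(D)-u(A_g-A_s)-\Phi_s(u)\le u\,m_g(D)-\Phi_g(u)\le D\,m_g(D)-\Phi_g(D).
\]
The right side is also at least $-\Phi_g(0)\ge0$. Adopting dose $D$ at date $g$ is therefore optimal.

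For units with $G>t$, argue backward in $t$. If the prescribed choices are optimal at later dates, the value of waiting is $\E[-\Gamma_G(0\mid D)\mid G>t]=-L_t(0)$. The forecast is $X_t=\E[m_G(D)\mid G>t]=L_t'$. Adopting dose $u$ pays $uL_t'-\Phi_t(u)\le uL_t'-L_t(u)=-L_t(0)$, so waiting is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $0<\varepsilon\le1$, define the convex functions
\[
  \psi_\varepsilon^-(u)=\frac{(\varepsilon-u)_+}{\varepsilon},
  \qquad
  \psi_\varepsilon^+(u)=\frac{(u-1+\varepsilon)_+}{\varepsilon},
\]
with subgradients $-\varepsilon^{-1}\ind\{u\le\varepsilon\}$ and $\varepsilon^{-1}\ind\{u\ge1-\varepsilon\}$. We use the notation in \eqref{eq:state}.

\emph{Part (i).} Set $\Phi_T=m_T=0$. For $t=T-1,\ldots,g$, define recursively
\begin{equation}\label{eq:extremal}
  \Phi_t=L_t+\xi_t\psi_{\varepsilon_t}^-+\zeta_t\psi_{\varepsilon_t}^+,
  \qquad \varepsilon_t<1/2,
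\end{equation}
and let $m_t$ be the corresponding subgradient. Then $\Phi_t(0)=0$ and $\Phi_t(1)=A_t$, as is also true at $t=T$.

We first check convexity and \eqref{eq:feasible}. Suppose $\Phi_{t+1}$ is convex and $\Phi_{t+1}\ge L_{t+1}$. By \eqref{eq:L-recursion}, $L_t$ is an average of lines below $\Phi_{t+1}$. The function
\[
  \Psi(u)=\Phi_{t+1}(u)+u\,\omega_t\bar\ell_t-L_t(u)
\]
is therefore nonnegative, with $\Psi(0)=\xi_t$ and $\Psi(1)=\zeta_t$. In particular $\xi_t,\zeta_t\ge0$, so $\Phi_t$ is convex and $\Phi_t\ge L_t$. If $K$ is a Lipschitz constant of $\Psi$, then $\Psi(u)\ge(\xi_t-Ku)_+$. This is at least $\xi_t\psi^-_{\varepsilon_t}(u)$ when $K\varepsilon_t\le\xi_t$ or $\xi_t=0$. In the same way, $\Psi\ge\zeta_t\psi^+_{\varepsilon_t}$ for small $\varepsilon_t$. The functions $\psi^\pm_{\varepsilon_t}$ have disjoint supports, so \eqref{eq:feasible} holds for all sufficiently small $\varepsilon_t$.

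Next let $\pi^-=P(D\le\varepsilon_t\mid G=t)$ and $\pi^+=P(D\ge1-\varepsilon_t\mid G=t)$. Direct calculation gives
\begin{align*}
  \E_t[D\,r_t(D)-R_t(D)]&=\zeta_t\pi^+\frac{1-\varepsilon_t}{\varepsilon_t}-\xi_t\pi^-,\\
  \E_t[(D-1)r_t(D)-R_t(D)]&=\xi_t\pi^-\frac{1-\varepsilon_t}{\varepsilon_t}-\zeta_t\pi^+.
\end{align*}
As $\varepsilon_t\downarrow0$, these converge to $\kappa_t^+\zeta_t$ and $\kappa_t^-\xi_t$. The step \eqref{eq:exact-recursion} thus converges to the step \eqref{eq:recursion}. The two recursions agree at $T-1$, where both equal $(0,A_{T-1})$. Choosing $\varepsilon_{T-1},\ldots,\varepsilon_{g+1}$ successively small brings $(\xi_g,\zeta_g)$ arbitrarily close to $(x_g,y_g)$.

At date $g$, multiply the last two terms of \eqref{eq:extremal} by arbitrary $\alpha^-,\alpha^+\in[0,1]$. This preserves \eqref{eq:feasible}. For $t<g$, set $\Phi_t=\Phi_g$ and $m_t=m_g$. Then $L_t\le\Phi_g$ by \eqref{eq:L-recursion}, so \eqref{eq:feasible} holds at every date, and Lemma~\ref{lem:construct} supplies a compatible model. By \eqref{eq:bias-state}, its biases can be made arbitrarily close to
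\begin{align*}
  B_{L,g}&=A_g+x_g-y_g+\alpha^+\kappa_g^+y_g-\alpha^-\kappa_g^-x_g,\\
  V_gB_{R,g}&=\alpha^+(1-\mu_g)\kappa_g^+y_g+\alpha^-\mu_g\kappa_g^-x_g.
\end{align*}
As $(\alpha^-,\alpha^+)$ ranges over $[0,1]^2$, these expressions fill the intervals in \eqref{eq:level-bound} and \eqref{eq:response-bound}. Theorem~\ref{thm:main} gives the reverse inclusion.

\emph{Part (ii).} Fix $\varepsilon\in(0,1]$ and set $\Phi_t=A_t\psi_\varepsilon^+$ for every $t$, with the subgradient above. Since $\psi_\varepsilon^+(u)\le u$, the upper bound in \eqref{eq:feasible} holds. Since $0\le\Phi_s\le\Phi_t$ for $s>t$, so does the lower bound. Lemma~\ref{lem:construct} gives a compatible model with
\[
  B_{L,g}=A_g\,\frac{P(D\ge1-\varepsilon\mid G=g)}{\varepsilon}.
\]
Take the supremum over $\varepsilon$.

\emph{Part (iii).} Set $\Phi_t=0$ for all $t$ and $m_t=0$ for $t\ne g$. For $N>0$, let $m_g(d)=N\ind\{d=1\}$, which is a subgradient of the zero function on $[0,1]$. Every $\Gamma_t$ is nonpositive, so \eqref{eq:feasible} holds. The resulting model has $B_{L,g}=N\,P(D=1\mid G=g)$, and $N$ is arbitrary.
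\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Every $\kappa_t^-$ is finite because doses are bounded away from zero. If every $\kappa_t^+$ is finite, \eqref{eq:simple-bound} gives $M=\kappa p_T^{-\kappa}\sum_t\omega_t$. Conversely, suppose $\kappa_g^+=\infty$ for some $g<T$. The outcomes $Y_0=0$ and $Y_t=\ind\{G=t<T\}$ have constant leads with $\max_t\bar\ell_t=1$ and $A_g>0$. By Theorem~\ref{thm:sharp}(ii), $B_{L,g}$ is unbounded over compatible models.
\end{proof}

\subsection{Other timing rules}

\begin{proof}[Proof of Theorem~\ref{thm:plans}]
Use the functions $\Phi_t$ from the proof of Lemma~\ref{lem:cost} under Assumption~\ref{ass:choice}(a). Because the densities are positive, Lebesgue-almost every $d\in[a,1]$ belongs to every $N_t$ and satisfies $\Phi_t(d)=C_t(d)$ and $\Phi_t'(d)=m_t(d)$.

With a constant filtration, $H_t=J_{t+1}$ and $(G,D)$ is $\F_t$-measurable. On $\{G=t+1\}$ we therefore have $J_{t+1}=H_t\ge I_t(X_t)$. Conditioning on $(G,D)=(t+1,d)$ gives, for almost every $d$,
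\[
  d\,m_{t+1}(d)-C_{t+1}(d)\ge d\{m_{t+1}(d)+\omega_t\Delta_t(t+1,d)\}-C_t(d).
\]
Together with \eqref{eq:delay-dev} at $u=d$, this yields
\[
  d\,\omega_t\Delta_t(t+1,d)\le\Phi_t(d)-\Phi_{t+1}(d)\le d\,\omega_t\ell_t(d).
\]
Let $q(d)=\Phi_g(d)-\Phi_T(d)-d\sum_{t=g}^{T-1}\omega_t\tilde\ell_t(d)$. Summing the last display over $t$ gives $|q|\le\frac12\sum_{t=g}^{T-1}\omega_te_t$ almost everywhere on $[a,1]$. The function $q$ is absolutely continuous, so this bound holds everywhere on the interval. Since $m_T=\omega_T\ell_T$, we have $q'=m_g-m_g^*$ almost everywhere. Integration by parts gives $|\int_a^1wq'|\le\TV(w)\sup|q|$, where the boundary terms are counted in $\TV(w)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
On $\{G=t\}$, the dose is a subgradient at $X_t$ of the convex function $I_t(x)=\sup_{u\in\Dset_t}\{ux-C_t(u)\}$. For each $d$, the set of points at which $d$ is a subgradient is an interval. Intervals for different $d$ have disjoint interiors, so only countably many contain more than one point. The dose distribution has no atoms, so $X_t$ is almost surely a function of $D$ on $\{G=t\}$.

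The distribution given $G=t$ has a positive $\F_t$-measurable density with respect to $P$, and the dose is $\F_t$-measurable under it. Hence $X_t=\E[S_t\mid G=t,D]=m_t(D)$ on $\{G=t\}$, and the unconditional essential supremum $\|X_t\|_\infty$ equals $\esssup_d|m_t(d)|$. For the same reason, with $X_{T+1}=0$,
\[
  m_t(d)=\omega_t\ell_t(d)+\E[X_{t+1}\mid G=t,D=d].
\]
Thus $\|X_t\|_\infty\le\omega_t\bar\ell_t+\|X_{t+1}\|_\infty$, and backward induction gives $\|X_g\|_\infty\le A_g$.
\end{proof}

\end{document}
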